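# The Price of One-Way Information in Fully Actuated Nonexpansive Leader-Follower Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leader-follower networked system (LFNS), influence and information both travel in one direction. This paper asks how large the optimal discounted linear quadratic (LQ) cost can then be, as a multiple of the centralized optimum. We consider fully actuated networks with identity input matrix, input weight and noise covariance, and zero initial state. The state weight is arbitrary, and the dynamics matrix is any block lower triangular contraction. Firstly, for $n$ states and discount factor $\gamma$, the worst-case ratio is $(1+o(1))\ln m$ as $m=\min\{n,1/(1-\gamma)\}\to\infty$. Secondly, for $N$ agents with unrestricted dimensions and discount factor, the supremum is exactly $N$. In particular, it is $2$ for one leader and one follower. Thirdly, the upper bounds extend to power-bounded dynamics and general nonsingular data, with explicit extra factors. Finally, the logarithmic order is established for fleets of autonomous underwater vehicles (AUVs) with nonexpansive coupling, matched disturbances, and separate position and velocity weights.

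## I. Introduction

Optimal control with nested information is one of the few parts of decentralized control with explicit solutions. Ho and Chu [2] proved that linear strategies are optimal for partially nested Gaussian teams. The two-player state-feedback problem was solved in [3], general partial orders in [4], and two-player output feedback in [5]. Recently, Luo, Wang and Qi [1] treated the discounted problem for an LFNS and applied it to a pair of AUVs. Their optimal cost contains two Riccati matrices. The leader's noise is priced by the centralized matrix $\mathcal P$. The follower's noise is priced by a private matrix $\mathsf S$, because the leader cannot help to reject a disturbance that it never sees.

This formula raises a question. *How much can be lost by sending information only in the direction in which the dynamics act?* The answer measures what reverse communication links could be worth. It cannot be read off the Riccati equations, since a network of $N$ agents has $N$ of them, with different solutions.

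Several related comparisons have been made. Kashyap and Lessard [6] give exact expressions for the additional cost of decentralization and delay for a given dynamically decoupled plant. Başar and Zhu [7] introduce a price of information for differential games. Langbort and Delvenne [8] bound a cost ratio when the designer's knowledge of the model is restricted. Shin et al. [9] show that controllers using large neighborhoods are nearly optimal for spatially local problems that are uniformly stabilizable and detectable. To our knowledge, the worst-case ratio for one-way information, with coupled dynamics and an arbitrary state weight, has not been determined.

We determine it for fully actuated networks with normalized data and nonexpansive dynamics. This class includes predecessor averaging, transport lines, and all triangular doubly substochastic dynamics. With $m=\min\{n,1/(1-\gamma)\}$, the worst-case ratio lies between
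$$
\ln m-O\big(\sqrt{\ln m}\,\ln\ln m\big)\qquad\text{and}\qquad \ln m+\ln(1+\ln m)+7 .
$$
For $N$ agents of unrestricted dimension, its supremum over all discount factors is $N$. Examples show that the logarithmic bound fails if either full actuation or the bound on amplification is removed.

The upper bound uses four classical ideas. A disturbance is split differently at each time scale, as in the $K$-method of interpolation [10]. The splittings are joined by a discrete form of the isometry associated with the Cesàro operator [11]. The agents' costs are summed by a determinant telescoping familiar from online learning [12]. Oppenheim's inequality [13] then compares the result with the centralized cost. We show that this combination loses nothing in the leading constant.

Section II states the problem, and Section III gives two determinant inequalities. Sections IV and V prove the upper and lower bounds. Section VI treats AUV fleets, Section VII examines the assumptions, and Section VIII concludes.

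**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. $M_{ii}$ is the diagonal block of $M$ belonging to agent $i$, and $\operatorname{cond}(M)$ is the condition number. $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. The forward difference is $\Delta g(t)=g(t+1)-g(t)$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider agents $1,\dots,N$, where agent $1$ is the leader, with stacked dynamics
$$
X(k+1)=AX(k)+B\big(U(k)+d(k)\big),\qquad X(0)=0. \tag{1}
$$
The matrix $A$ is block lower triangular, and $B$ is block diagonal with full column rank. The input $U=(u_1,\dots,u_N)$ lies in $\mathbb R^n$, and the disturbances $d(k)\sim\mathcal N(0,I_n)$ are independent. For $Q\ge0$ and $0<\gamma<1$, the cost is
$$
J=\mathbb E\sum_{k=0}^\infty\gamma^k\big[X^\top(k)QX(k)+|U(k)|^2\big]. \tag{2}
$$
We write $h=1/(1-\gamma)$. Throughout, $\sqrt\gamma A$ has spectral radius below one. This is automatic for every class considered below.

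Let $\mathcal F_i(k)$ be generated by the states up to time $k$ and the past inputs of agents $1,\dots,i$. A *leader-follower strategy* has $u_i(k)$ square integrable and $\mathcal F_i(k)$-measurable. A *centralized strategy* may use $\mathcal F_N(k)$ for every input. Neither is required to be linear. Denote the two optimal costs by $J_{\rm LF}$ and $J_{\rm C}$. Whenever $J_{\rm C}>0$, the *price of one-way information* is
$$
\pi=J_{\rm LF}/J_{\rm C}.
$$

Our main results use the following assumption.

**Assumption 1.** $B=I_n$, and $\|A^t\|\le\kappa$ for all $t\ge0$.

Necessarily $\kappa\ge1$. The network is *nonexpansive* if $\kappa=1$, that is, if $\|A\|\le1$.

**Problem 1.** Find the largest possible value of $\pi$ over all state weights and all nonexpansive networks satisfying Assumption 1.

### B. The Two Optimal Costs

This subsection does not use Assumption 1. Put $\bar A=\sqrt\gamma A$ and $\bar Q=\gamma Q$. Let $E_i\subset\mathbb R^n$ consist of the vectors whose blocks $1,\dots,i-1$ vanish. Let $\mathcal B_i$ be the standard basis of block $i$. Define a positive semidefinite matrix $V^{(i)}$ on $E_i$ by
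$$
z^\top V^{(i)}z=\min_{u(t)\in E_i}\sum_{t=0}^\infty\big[x^\top(t)\bar Qx(t)+|u(t)|^2\big], \tag{3}
$$
subject to $x(t+1)=\bar Ax(t)+Bu(t)$ and $x(0)=Bz$. By triangularity, this is an ordinary LQ problem for agents $i,\dots,N$. Set
$$
V=V^{(1)},\qquad p=\operatorname{Tr}V,\qquad \mathcal L=\sum_{i=1}^N\operatorname{Tr}V^{(i)}_{ii}.
$$

The following decomposition is known [3], [4]. We include a proof that covers nonlinear strategies.

**Lemma 1.** $J_{\rm LF}=h\mathcal L$ and $J_{\rm C}=hp$. Hence $\pi=\mathcal L/p$.

*Proof.* Fix a leader-follower strategy, a time $s$, and $z\in\mathcal B_i$. With $\omega=z^\top d(s)$, put
$$
x(t)=\gamma^{t/2}\,\mathbb E[\omega X(s+1+t)],\qquad u(t)=\gamma^{(t+1)/2}\,\mathbb E[\omega U(s+1+t)].
$$
These sequences satisfy the dynamics and initial condition in (3). The inputs of agents $j<i$ depend only on the disturbances of agents $1,\dots,i-1$. Thus $u(t)\in E_i$.

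As $s$ and $z$ vary, the variables $\omega$ are orthonormal. Bessel's inequality therefore gives $J\ge\sum_s\gamma^s\mathcal L=h\mathcal L$.

Conversely, agent $j$ can reconstruct all past disturbances of agents $1,\dots,j$ from (1). The superposition of the optimal responses in (3) is therefore a leader-follower strategy, and it attains the bound. The centralized case is the same, with $E_1$ in place of each $E_i$. ∎

**Remark 1.** For $N=2$ and $B=I$, one has $V^{(1)}=\gamma\mathcal P$ and $V^{(2)}=\gamma\mathsf S$ in the notation of [1]. Lemma 1 then gives the noise term of the optimal cost in that paper.

Next we record what the centralized cost controls. Let
$$
Q_t=B^\top(\bar A^t)^\top\bar Q\bar A^tB .
$$
Let $G_\tau$ be the matrix that maps $(u(0),\dots,u(\tau-1))$ to $(\bar Q^{1/2}x(1),\dots,\bar Q^{1/2}x(\tau))$ when $x(0)=0$.

**Lemma 2.** For every $\tau\ge0$ and every $i$,
$$
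\ln\det(I+G_\tau G_\tau^\top)\le\tau p, \tag{4}
$$
$$
\sum_{t=0}^{\tau}\operatorname{Tr}Q_t\le e^{\tau p}p, \tag{5}
$$
$$
\ln\det(I+V^{(i)})\le p. \tag{6}
$$

*Proof.* Let $V_s$ be the value matrix of (3) for $i=1$, truncated at state $x(s)$. Then $V_s\uparrow V$.

Completing squares backward in time writes $|u|^2+|G_\tau u|^2$ as a sum of quadratic forms with matrices $I+V_{\tau-1-t}$. Their arguments are $u(t)$ plus linear functions of earlier inputs. This change of variables is unit triangular, so
$$
\det(I+G_\tau G_\tau^\top)=\prod_{s=0}^{\tau-1}\det(I+V_s). \tag{7}
$$
Since $\ln\det(I+V_s)\le p$, (4) follows.

Let $O$ stack the matrices $\bar Q^{1/2}\bar A^tB$ for $1\le t\le\tau$. By (4), $I+G_\tau G_\tau^\top\le e^{\tau p}I$. Hence
$$
V\ge V_\tau=Q_0+O^\top(I+G_\tau G_\tau^\top)^{-1}O\ge e^{-\tau p}\sum_{t=0}^\tau Q_t,
$$
which proves (5).

Finally, restricting the inputs to $E_i$ deletes columns of $G_\tau$, so (4) remains valid for the restricted matrix. Apply (7) to agents $i,\dots,N$, take logarithms, divide by $\tau$, and let $\tau\to\infty$. This gives (6). ∎

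## III. Two Determinant Inequalities

For an $n\times n$ matrix $Z\ge0$ and $z\in E_i$, define
$$
K_i(Z,z)=\min_{\eta\in E_i}\big\{|\eta|^2+(z-\eta)^\top Z(z-\eta)\big\}. \tag{8}
$$
The first inequality sums these quantities along the hierarchy.

**Lemma 3.** The minimizer in (8) has norm at most $|z|$, and
$$
\sum_{i=1}^N\sum_{z\in\mathcal B_i}K_i(Z,z)\le\ln\det(I+Z).
$$

*Proof.* Let $Z^{(i)}$ be the principal submatrix of $Z$ on $E_i$, and put $Y_i=I-(I+Z^{(i)})^{-1}$. The minimizer is $Y_iz$, and the minimum is $z^\top Y_iz$. The first claim follows from $0\le Y_i\le I$.

Let $S_i$ be the Schur complement of $I+Z^{(i+1)}$ in $I+Z^{(i)}$, with $S_N=I+Z^{(N)}$. Then $(Y_i)_{ii}=I-S_i^{-1}$, and $\operatorname{Tr}(I-S_i^{-1})\le\ln\det S_i$. Sum over $i$ and use $\prod_i\det S_i=\det(I+Z)$. ∎

The second inequality rests on Oppenheim's theorem [13, Sec. 7.8]. It states that if $M,K\ge0$ and $K$ has unit diagonal, then the entrywise product satisfies $\det(M\circ K)\ge\det M$.

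**Lemma 4.** Let $F_1,\dots,F_r$ be matrices with $n$ columns, and let $\Gamma\ge0$ be an $r\times r$ matrix. Then
$$
\det\Big(I+\sum_a\Gamma_{aa}F_a^\top F_a\Big)\le\det\Big(I+\big[\Gamma_{ab}F_aF_b^\top\big]_{a,b}\Big).
$$

*Proof.* Indices with $\Gamma_{aa}=0$ can be deleted. The left side equals $\det M$, where
$$
M=I+\big[\sqrt{\Gamma_{aa}\Gamma_{bb}}\,F_aF_b^\top\big]_{a,b}.
$$
Let every entry in block $(a,b)$ of $K$ equal $\Gamma_{ab}/\sqrt{\Gamma_{aa}\Gamma_{bb}}$. Then $K\ge0$ has unit diagonal, and the right side is $\det(M\circ K)$. ∎

## IV. Upper Bounds on the Price of One-Way Information

Both optimal costs will be compared with a single sequence of determinants. Define
$$
Z_\tau=\sum_{t=1}^\tau tQ_t,\qquad D_\tau=\ln\det(I+\kappa^{-2}Z_\tau),\qquad \mu_\tau=\frac1{\tau(\tau+1)}.
$$
We shall repeatedly use $\sum_{\tau\ge t}\mu_\tau=1/t$.

**Theorem 1.** Under Assumption 1,
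$$
\mathcal L\le\operatorname{Tr}Q_0+\kappa^2\sum_{\tau=1}^\infty\mu_\tau D_\tau, \tag{9}
$$
and
$$
D_\tau\le\tau p\qquad(\tau\ge1). \tag{10}
$$

*Proof.* Firstly, we construct a response to a disturbance $z\in\mathcal B_i$. Let $\eta_\tau\in E_i$ attain $K_i(\kappa^{-2}Z_\tau,z)$, and form the averages
$$
\bar\eta(0)=0,\qquad\bar\eta(t)=t\sum_{\tau\ge t}\mu_\tau\eta_\tau\quad(t\ge1).
$$
They are bounded by Lemma 3. Since $E_i$ is invariant under $\bar A$, the pair
$$
x(t)=\bar A^t\big(z-\bar\eta(t)\big),\qquad u(t)=-\bar A^{t+1}\Delta\bar\eta(t)
$$
is feasible in (3).

For $t\ge1$ we have $\eta_t=(t+1)\bar\eta(t)-t\bar\eta(t+1)$. Expanding the square gives
$$
\mu_t|\eta_t|^2=|\Delta\bar\eta(t)|^2+\frac{|\bar\eta(t)|^2}{t}-\frac{|\bar\eta(t+1)|^2}{t+1}.
$$
The last two terms telescope to $|\bar\eta(1)|^2=|\Delta\bar\eta(0)|^2$. Therefore
$$
\sum_{t\ge0}|u(t)|^2\le\kappa^2\sum_{t\ge0}|\Delta\bar\eta(t)|^2=\kappa^2\sum_{\tau\ge1}\mu_\tau|\eta_\tau|^2. \tag{11}
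$$
For the state cost, convexity gives
$$
\begin{aligned}
\sum_{t\ge1}x^\top(t)\bar Qx(t)
&\le\sum_{t\ge1}t\sum_{\tau\ge t}\mu_\tau(z-\eta_\tau)^\top Q_t(z-\eta_\tau)\\
&=\sum_{\tau\ge1}\mu_\tau(z-\eta_\tau)^\top Z_\tau(z-\eta_\tau).
\end{aligned} \tag{12}
$$
Adding (11), (12) and the state cost at time zero yields
$$
z^\top V^{(i)}z\le z^\top Q_0z+\kappa^2\sum_{\tau\ge1}\mu_\tau K_i(\kappa^{-2}Z_\tau,z).
$$
Sum over $z\in\mathcal B_i$ and over $i$. Lemma 3 gives (9).

Secondly, let $W=\kappa^{-1}\operatorname{diag}(\bar A,\bar A^2,\dots,\bar A^\tau)$, so that $\|W\|\le1$. Put $F_t=\kappa^{-1}\bar Q^{1/2}\bar A^t$. Block $t$ of $G_\tau W\xi$ equals $F_t\sum_{s<t}\xi(s)$. Consequently,
$$
G_\tau G_\tau^\top\ge G_\tau WW^\top G_\tau^\top=\big[\min(t,t')F_tF_{t'}^\top\big]_{t,t'=1}^\tau .
$$
Lemma 4 with $\Gamma_{tt'}=\min(t,t')$ gives $D_\tau\le\ln\det(I+G_\tau G_\tau^\top)$. Now (10) follows from (4). ∎

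Substituting (10) into (9) produces a harmonic series. The next proof shows that only a limited range of its terms matters.

**Theorem 2.** Under Assumption 1, let $m=\min\{n,h\}$. For every nonzero $Q\ge0$,
$$
\pi\le\kappa^2\big[\ln m+\ln(1+\ln m)+7\big], \tag{13}
$$
and
$$
\pi\le1+\kappa^2(N-1). \tag{14}
$$

*Proof.* *1) The bound in terms of $n$.* Let $\tau_0=\lfloor1/p\rfloor$. Since $\kappa^2D_\tau\le\operatorname{Tr}Z_\tau$, (5) gives
$$
\operatorname{Tr}Q_0+\kappa^2\sum_{\tau\le\tau_0}\mu_\tau D_\tau\le\sum_{t=0}^{\tau_0}\operatorname{Tr}Q_t\le ep. \tag{15}
$$

The number $\operatorname{Tr}Q_t$ is the squared Frobenius norm of $\bar Q^{1/2}\bar A^t$. Hence $\operatorname{Tr}Q_t\le\kappa^2\operatorname{Tr}Q_s$ whenever $s\le t$. Averaging over $0\le s\le\tau_0$ and using $\tau_0+1>1/p$, we obtain $\operatorname{Tr}Q_t\le\kappa^2ep^2$ for $t>\tau_0$.

For $\tau>\tau_0$ we have $p\tau>1$, and so
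$$
\kappa^{-2}\operatorname{Tr}Z_\tau\le ep\tau_0+ep^2\tau(\tau-\tau_0)\le e(p\tau)^2 .
$$
By concavity of the logarithm and (10), $D_\tau\le\varphi(p\tau)$, where
$$
\varphi(y)=\min\{y,\ n\ln(1+ey^2/n)\}.
$$
The function $\varphi$ is increasing, and $\mu_\tau=\int_\tau^{\tau+1}s^{-2}ds$. Thus
$$
\sum_{\tau>\tau_0}\mu_\tau D_\tau\le p\int_1^\infty\frac{\varphi(y)}{y^2}\,dy .
$$

Put $\lambda=1+\ln n$ and split the integral at $n\lambda$. The first part is at most $\ln n+\ln\lambda$. Integration by parts bounds the second by
$$
\frac{\ln(1+en\lambda^2)+2}{\lambda}\le1+\frac{3+2\ln\lambda}{\lambda}\le4 .
$$
With (9) and (15), this gives $\pi\le e+\kappa^2(\ln n+\ln\lambda+4)$.

*2) The bound in terms of $h$.* Let $\tau_1=\lfloor h\ln h\rfloor$. For $\tau>\tau_1$, concavity of $\ln\det$ gives
$$
D_\tau\le D_{\tau_1}+\kappa^{-2}\operatorname{Tr}(Z_\tau-Z_{\tau_1}).
$$
Also $\sum_\tau\mu_\tau\min(\tau,\tau_1)=H_{\tau_1}$. Theorem 1 therefore yields
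$$
\mathcal L\le\operatorname{Tr}Q_0+\kappa^2pH_{\tau_1}+\sum_{t>\tau_1}\operatorname{Tr}Q_t .
$$
Here $\operatorname{Tr}Q_0\le p$ and $\operatorname{Tr}Q_t\le\kappa^2\gamma^tp$. Moreover, $\sum_{t>\tau_1}\gamma^t\le he^{-(\tau_1+1)/h}\le1$. Hence $\pi\le\kappa^2[\ln h+\ln(1+\ln h)+3]$. Together with part 1, this proves (13).

*3) The bound in terms of $N$.* Let $\bar A^{(i)}$ and $\bar Q^{(i)}$ be the principal submatrices on $E_i$. The Riccati equation of (3) is
$$
V^{(i)}=\bar Q^{(i)}+(\bar A^{(i)})^\top V^{(i)}(I+V^{(i)})^{-1}\bar A^{(i)} .
$$
Using $\|\bar A^{(i)}\|\le\kappa$, the inequality $v/(1+v)\le\ln(1+v)$, and (6), we get
$$
\operatorname{Tr}V^{(i)}_{ii}\le\operatorname{Tr}\bar Q_{ii}+\kappa^2p\le\operatorname{Tr}V_{ii}+\kappa^2p .
$$
Sum this over $i\ge2$ and add $\operatorname{Tr}V^{(1)}_{11}=\operatorname{Tr}V_{11}$. This proves (14). ∎

**Remark 2.** The normalization of the data can be relaxed. Consider $X(k+1)=AX(k)+BU(k)+w(k)$ with $X(0)=0$ and $\|A^t\|\le\kappa$. Let $B$ be invertible and block lower triangular, let the input weight be any $R>0$, and let $w(k)$ have block diagonal covariance $\Sigma>0$. Then (13) and (14) hold with their right sides multiplied by
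$$
\operatorname{cond}(B^{-\top}RB^{-1})\operatorname{cond}(\Sigma).
$$

Indeed, $U\mapsto BU$ is a bijection on each class of strategies, so we may take $B=I$ with input weight $\tilde R=B^{-\top}RB^{-1}$. Replacing $\tilde R$ by $\lambda_{\min}(\tilde R)I$ lowers each cost by a factor of at most $\operatorname{cond}(\tilde R)$. A scalar input weight can be absorbed into $Q$. Finally, the proof of Lemma 1 gives the two costs as $h\sum_i\operatorname{Tr}(V^{(i)}_{ii}\Sigma_{ii})$ and $h\sum_i\operatorname{Tr}(V_{ii}\Sigma_{ii})$, which accounts for $\operatorname{cond}(\Sigma)$.

## V. Worst-Case Networks

The bounds are approached by parallel transport lines that discharge into one output. The leading lines are short and heavily weighted, while the following lines are long and lightly weighted.

Fix an integer $L\ge1$ and numbers $0<\theta<1$ and $g>1$. For $1\le j\le L$, set
$$
a_j=\theta^{j-1},\qquad c_j=\sqrt{a_j-a_{j+1}},\qquad\ell_j=\lceil g/a_j\rceil,
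$$
with $a_{L+1}=0$. Line $j$ has scalar sites $(j,s)$ for $0\le s<\ell_j$, where $s$ is the distance to the outlet. Let $B=I$ and
$$
(AX)_{j,s}=X_{j,s+1},\qquad X^\top QX=y^2,\qquad y=\sum_jc_jX_{j,0},
$$
with the convention $X_{j,\ell_j}=0$.

Order the sites by increasing $j$, and within a line by decreasing $s$. Then $A$ is lower triangular and $\|A\|\le1$. Each site may be taken as an agent, or each line may be.

**Lemma 5.** For either choice of agents,
$$
\pi\ge\gamma^{\ell_L}\,\frac{L(1-\theta)\ln g}{1+\ln\big(1+L(g+1)\big)}. \tag{16}
$$

*Proof.* Firstly, ignore the discount. A unit initial state at $(j,s)$ affects only $y(s)$, with amplitude $c_j$. Each scalar input, at each time, also affects exactly one output value. Line $i$ has $\min(s,\ell_i)$ such inputs affecting $y(s)$, each with gain $c_i$. If the available inputs have total squared gain $M$, the optimal response costs $c_j^2/(1+M)$.

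With one-way information, the available inputs are those of lines $i\ge j$. Since $\ell_i\ge\ell_j>s$, their total squared gain is $sa_j$. The sum of the response costs is
$$
\sum_j\sum_{s=0}^{\ell_j-1}\frac{c_j^2}{1+sa_j}\ge\sum_j\frac{c_j^2}{a_j}\ln(1+\ell_ja_j)\ge L(1-\theta)\ln g .
$$

With centralized information, the total squared gain is $M(s)=\sum_ic_i^2\min(s,\ell_i)$. Its increments are nonincreasing, $M(1)=1$, and $M(\infty)\le L(g+1)$. The sum of the response costs is
$$
\sum_{s\ge0}\frac{M(s+1)-M(s)}{1+M(s)}
\le1+\sum_{s\ge1}\frac{M(s)-M(s-1)}{1+M(s)}
\le1+\ln\big(1+L(g+1)\big).
$$

Finally, restore the discount. It cannot increase a centralized response cost. All terms used in the one-way lower bound occur before time $\ell_L$, so they keep at least the fraction $\gamma^{\ell_L}$ of their weight. Lemma 1 gives (16). ∎

We can now solve Problem 1.

**Theorem 3.** Consider networks (1)–(2) with $B=I$, $\|A\|\le1$ and nonzero $Q\ge0$.

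1. Let $\pi^*(n,\gamma)$ be the supremum of $\pi$ over such networks with $n$ states and any partition into agents. As $m=\min\{n,1/(1-\gamma)\}\to\infty$,
$$
\ln m-O\big(\sqrt{\ln m}\,\ln\ln m\big)\le\pi^*(n,\gamma)\le\ln m+\ln(1+\ln m)+7 .
$$
The lower bound holds already for scalar agents and a rank-one weight.

2. For a fixed number $N$ of agents, the supremum of $\pi$ over all state dimensions and all $\gamma\in(0,1)$ equals $N$.

*Proof.* Both upper bounds follow from Theorem 2.

For part 1, take an integer $b$ and set $L=b^3$, $\theta=e^{-1/b}$ and $g=e^b$. The number of sites is at most
$$
n_b=b^3(e^b+1)e^{b^2}.
$$
Choose the largest $b$ with $bn_b\le m$. Then $b^2=\ln m-O(b)$.

Take the sites as agents. Add agents with zero rows and columns in $A$ and $Q$ until there are $n$ states, which changes neither cost. Since $\gamma^{\ell_L}\ge1-n_b/h\ge1-1/b$, (16) gives
$$
\pi\ge\Big(1-\frac1b\Big)\frac{b^4(1-e^{-1/b})}{b+O(\ln b)}=b^2-O(b\ln b).
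$$
This is the stated lower bound.

For part 2, take the $L=N$ lines as agents. In (16), let $\gamma\to1$, then $g\to\infty$, and then $\theta\to0$. The right side tends to $N$. ∎

**Remark 3.** For the two-agent system of [1] with the data of Theorem 3, a link from the follower to the leader saves at most half of the optimal cost. Savings arbitrarily close to one half occur.

## VI. Application to Coupled AUV Fleets

The tracking error of the AUV model in [1] is a sampled double integrator, with
$$
A_z=\begin{bmatrix}I_3&TI_3\\0&I_3\end{bmatrix},\qquad B_z=\begin{bmatrix}0\\TI_3\end{bmatrix}.
$$
It does not satisfy Assumption 1, but the method still applies. Consider $N$ vehicles with
$$
x_i(k+1)=\sum_{j\le i}\lambda_{ij}A_zx_j(k)+B_z\big(u_i(k)+d_i(k)\big). \tag{17}
$$
The initial state, disturbances, information and cost are as in Section II. Let $q$ and $v$ stack the position and velocity errors.

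**Assumption 2.** The lower triangular matrix $(\lambda_{ij})$ has norm at most one, and $X^\top QX=q^\top Q^{\rm p}q+v^\top Q^{\rm v}v$ with $Q^{\rm p},Q^{\rm v}\ge0$.

The two weights may couple all vehicles and need not commute.

**Theorem 4.** Let $m=\min\{N,h\}$. Under Assumption 2, $\pi\le C\ln(2m)$ for an absolute constant $C$. For every $T>0$, the supremum of $\pi$ over this class is at least $(1-o(1))\ln m$ as $m\to\infty$.

*Proof.* Rescaling $q$, $v$ and the weights reduces the problem to $T=1$. With $Q^{\rm p}=0$, the velocity dynamics can realize three independent copies of any network of scalar agents in Section V. This proves the lower bound.

For the upper bound, $C$ denotes absolute constants and $n=3N$. Set
$$
\Lambda=\sqrt\gamma\,(\lambda_{ij})\otimes I_3,\qquad
Q^{\rm p}_t=\gamma(\Lambda^t)^\top Q^{\rm p}\Lambda^t,\qquad
Q^{\rm v}_t=\gamma(\Lambda^t)^\top Q^{\rm v}\Lambda^t .
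$$
The dynamics in (3) are
$$
q(t+1)=\Lambda\big(q(t)+v(t)\big),\qquad v(t+1)=\Lambda v(t)+u(t),
$$
and $Q_t=t^2Q^{\rm p}_t+Q^{\rm v}_t$. The traces of $Q^{\rm p}_t$ and $Q^{\rm v}_t$ are multiplied by at most $\gamma$ at each step. No input affects $v(0)$ or $q(1)$, so
$$
\operatorname{Tr}Q^{\rm v}_0+\operatorname{Tr}Q^{\rm p}_1\le p,\qquad\operatorname{Tr}(Q_0+Q_1)\le2p. \tag{18}
$$

*1) Comparison with the centralized cost.* Let $\alpha_t=\sum_{s=0}^{t-1}s^2$, so that $t^3/8\le\alpha_t\le t^3$ for $t\ge2$. In this proof, define
$$
Z_\tau=\sum_{t=1}^\tau\big(\alpha_tQ^{\rm p}_t+tQ^{\rm v}_t\big)\le\sum_{t=1}^\tau tQ_t,\qquad D_\tau=\ln\det(I+Z_\tau).
$$
From the zero state, the contractive substitution $u(s)=\Lambda^{s+1}\xi(s)$ gives
$$
q(t)=\Lambda^t\sum_{s<t}(t-1-s)\xi(s),\qquad v(t)=\Lambda^t\sum_{s<t}\xi(s).
$$
Let $\Gamma$ be the Gram matrix of these $2\tau$ scalar coefficient sequences. Its diagonal entries are $\alpha_t$ and $t$. Apply Lemma 4 with the matrices $(\gamma Q^{\rm p})^{1/2}\Lambda^t$ and $(\gamma Q^{\rm v})^{1/2}\Lambda^t$, and then use (4). As in Theorem 1, this gives $D_\tau\le\tau p$.

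*2) A leader-follower response.* Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$
g_0(t)=t\chi(t),\qquad g_j(t)=t\big[\chi(2^{-j}t)-\chi(2^{1-j}t)\big]\quad(j\ge1).
$$
Then $\sum_jg_j(t)=t$. For $j\ge1$, the function $g_j$ vanishes outside $(2^{j-1},2^{j+1})$, and its $r$th derivative is $O(2^{j(1-r)})$ for $r=0,1,2$. Hence, on the nonnegative integers,
$$
g_j(t)^2\le C2^{-j}\alpha_t,\qquad(\Delta g_j(t))^2\le C2^{-j}t,\qquad\sum_t(\Delta^2g_j(t))^2\le C2^{-j}. \tag{19}
$$

For $z\in\mathcal B_i$, let $\eta_j$ attain $K_i(Z_{2^{j+1}},z)$, and set
$$
\zeta(t)=g_0(t)z+\sum_{j\ge1}g_j(t)(z-\eta_j)=tz-\sum_{j\ge1}g_j(t)\eta_j .
$$
Since $\zeta(0)=0$ and $\zeta(1)=z$, the trajectory
$$
q(t)=\Lambda^t\zeta(t),\qquad v(t)=\Lambda^t\Delta\zeta(t),\qquad u(t)=\Lambda^{t+1}\Delta^2\zeta(t)
$$
is feasible in (3).

At each time, at most six indices $j$ contribute. Use the first expression for $\zeta$ in the state cost and the second in the input cost. The Cauchy–Schwarz inequality and (19) give
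$$
z^\top V^{(i)}z\le Cz^\top(Q_0+Q_1)z+C\sum_{j\ge1}2^{-j}K_i(Z_{2^{j+1}},z).
$$
By Lemma 3 and (18),
$$
\mathcal L\le Cp+C\sum_{\tau\in\{4,8,16,\dots\}}\frac{D_\tau}{\tau}. \tag{20}
$$

*3) Summation in terms of $n$.* Let $\tau_0=\max\{1,\lfloor1/p\rfloor\}$, so that $\tau_0\ge1/(2p)$. By (5) if $p\le1$, and by (18) otherwise,
$$
\sum_{t\le\tau_0}\operatorname{Tr}Q_t\le ep .
$$
Since $D_\tau\le\operatorname{Tr}Z_\tau$, the terms of the sum in (20) with $\tau\le\tau_0$ total at most $2ep$.

Monotonicity of the traces gives $\operatorname{Tr}Q_t\le Cpt^2/\tau_0^3$ for $t\ge\tau_0$. Thus $\operatorname{Tr}Z_\tau\le C(p\tau)^4$ for $\tau>\tau_0$. With $y=p\tau>1$, it follows that
$$
\frac{D_\tau}{\tau}\le p\min\Big\{1,\ \frac ny\ln(1+Cy^4)\Big\}.
$$
The values of $y$ double from term to term. Use the first bound for $y\le n$ and the second for $y>n$. The total is at most $Cp\ln(2n)$.

*4) Summation in terms of $h$.* Let $\tau_1=\lceil h^2\rceil$. For $\tau>\tau_1$,
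$$
D_\tau\le\tau_1p+\sum_{\tau_1<t\le\tau}t\operatorname{Tr}Q_t .
$$
The sum in (20) is therefore at most $p\log_2\tau_1+2p+2\sum_{t>\tau_1}\operatorname{Tr}Q_t$. For $t>h^2$, (18) gives
$$
\operatorname{Tr}Q_t\le pt^2\gamma^{t-1}\le pt^2e^{1-\sqrt t},
$$
which sums to at most $Cp$. The total is at most $Cp\ln(2h)$. Combining parts 3 and 4 completes the proof. ∎

## VII. Examples

The following examples separate the roles of coupling, amplification and actuation.

**Example 1 (identical uncoupled agents).** Let $B=I$ and $A=aI$ with $|a|\le1$. Then $\pi\le2$, so the logarithm in Theorem 3 cannot be produced by the state weight alone.

Here $V^{(i)}=f(\bar Q^{(i)})$, where $f$ is the inverse of $\psi(v)=v-\gamma a^2v/(1+v)$. The function $\psi$ is increasing and convex, and $v\psi'(v)\le2\psi(v)$. Hence $f$ is concave and $f(s\lambda)\le\sqrt s\,f(\lambda)$ for $0\le s\le1$.

Take an orthonormal eigenbasis of $\bar Q^{(i)}$, with eigenvalues $\lambda_j$. Let $s_j$ be the squared norm of the projection of the $j$th eigenvector onto $E_{i+1}$, where $E_{N+1}=\{0\}$. The nonzero eigenvalues of $\bar Q^{(i+1)}$ are those of $(\bar Q^{(i)})^{1/2}\Pi(\bar Q^{(i)})^{1/2}$, where $\Pi$ is this projection. In the eigenbasis, that matrix has diagonal entries $s_j\lambda_j$. Concavity gives
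$$
\operatorname{Tr}V^{(i)}-\operatorname{Tr}V^{(i+1)}\ge\sum_j(1-\sqrt{s_j})f(\lambda_j)\ge\tfrac12\sum_j(1-s_j)f(\lambda_j)=\tfrac12\operatorname{Tr}V^{(i)}_{ii}.
$$
Summing over $i$ yields $\mathcal L\le2p$. The corresponding inequality for $f(\lambda)=\sqrt\lambda$ is familiar from the analysis of AdaGrad [14].

**Example 2 (amplification).** Take three scalar agents with $B=I$. Let the only nonzero entry of $A$ be $A_{32}=\kappa\ge1$, and let the state cost be $(\sqrt\kappa\,x_1+x_3)^2$. The response computation in Lemma 5 gives
$$
\lim_{\gamma\to1}\pi=\frac{\kappa+1+\kappa^2/2}{\kappa+1+\kappa^2/(\kappa+2)}\ge\frac\kappa4 .
$$
Without a bound on amplification, the price is therefore unbounded already for three states.

**Example 3 (missing actuators).** Let agent $j$ be a transport line of length $j$, for $1\le j\le N$, with its input and disturbance at the inlet only. Penalize the square of the sum of the outlets. Then $\|A\|\le1$.

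Only lines $1,\dots,j-1$ can act in time to counter a disturbance entering line $j$. Its undiscounted cost is thus $1$ with one-way information and $1/j$ with centralized information. Hence $\pi\to N/H_N$ as $\gamma\to1$, with only $N(N+1)/2$ states. Nonexpansiveness alone does not give a logarithmic bound.

## VIII. Conclusion

For fully actuated nonexpansive LFNSs with normalized data, the worst-case price of one-way information is asymptotic to $\ln\min\{n,1/(1-\gamma)\}$. For $N$ agents with unrestricted dimensions and discount factor, it is exactly $N$. The logarithmic order also holds for the coupled AUV fleets of Section VI. The optimal dependence on the amplification bound $\kappa$ and the leading constant for AUV fleets remain open.
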